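# Predictable Client Sampling Makes Byzantine-Robust Learning as Costly as Full Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client sampling makes the communication cost of federated learning independent of the number of clients, and recent methods keep this advantage when some clients are Byzantine. We show that these guarantees depend on the secrecy of future samples. Consider $n$ clients with smooth non-convex losses and heterogeneity of the order of the target accuracy $\varepsilon$, and let $T=L\Delta/\varepsilon^2$. With secret sampling, $O(T)$ client contacts suffice to find an $\varepsilon$-stationary point. If a small constant fraction of the clients is Byzantine and can predict the sampling, every method needs $\Omega(nT)$ contacts once $T\ge\tilde\Omega(\sqrt n)$. This is the cost of full participation, so the bound is tight. For larger populations we prove a bound of $\tilde\Omega(T^2)$. The honest losses and the Byzantine set are fixed before the schedule is drawn, gradients are exact, local steps are allowed, and the dimension is polynomial. The attackers follow the protocol on poisoned losses, and $O(\log n)$ of them can suffice.

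## 1 Introduction

A federated server usually contacts only a few of its clients in each round. This works because a random client is representative of the population at any point chosen independently of that client.

Some clients may be *Byzantine*: they collude, know the honest clients' data, and send arbitrary messages. Malinovsky et al. (2023) showed that clipping gradient differences lets a method survive even the rounds that such clients control. Allouah et al. (2024) and Otsuka et al. (2025) gave other robust methods with partial participation. All these analyses treat each sample as fresh randomness, independent of earlier Byzantine messages.

However, a schedule can be random without being secret. It may come from a published seed, from a shuffled order announced in advance, or from availability patterns that outsiders can forecast. It is not obvious that this matters. The schedule is still independent of the honest data, the attackers cannot alter it, and they still send only a small fraction of the messages. *Can a method be Byzantine-robust and benefit from partial participation when the attackers know who will be sampled?*

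**Our Contributions.** We prove that in general it cannot. Let $T=L\Delta/\varepsilon^2$ be the iteration complexity of gradient descent, and let the heterogeneity be a large constant multiple of $\varepsilon$. For a small constant Byzantine fraction $\delta$ and $\tilde\Omega(\sqrt n)\le T\le e^{c\delta n}$, the picture is as follows.

| Byzantine clients | Sampling | Client contacts |
|---|---|---|
| none | predictable | $O(T)$ |
| at most $\delta n$ | secret | $O(T)$ |
| at most $\delta n$ | predictable | $\Theta(nT)$ |

The upper bounds are standard. Our result is the lower bound in the last row (Theorem 4.1), which holds for every aggregation rule, filter, reputation system and variance reduction scheme. If the schedule is fixed in advance, it holds even when the server has unlimited private randomness for other purposes.

The attackers encode the future schedule in the model, after which the *honest* clients about to be sampled have nothing useful to report. The main difficulty is to show that no method can avoid or erase this encoding.

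### 1.1 Related Work

**Byzantine robustness.** Karimireddy et al. (2022) proved that heterogeneity creates an error floor, and Shi et al. (2025) proved complexity bounds under full participation. Our bound applies at accuracies well above that floor.

**Partial participation.** Data and Diggavi (2021) assume that every cohort has few attackers. Allouah et al. (2024) show that logarithmic cohorts ensure this with high probability, while Malinovsky et al. (2023) and Otsuka et al. (2025) tolerate cohorts with a Byzantine majority. Dong (2026) explicitly assumes that the server's randomness is unpredictable. We know of no earlier proof that such an assumption is necessary. Harmful orderings were studied by Eichner et al. (2019), where the order is correlated with the data, and by Shumailov et al. (2021), where the attacker chooses it. Neither is allowed here.

**Lower-bound techniques.** Woodworth and Srebro (2016) separate deterministic from randomized finite-sum optimization by adapting the losses to the order of queries. We must do without that freedom. We borrow several tools:

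- hidden chains and the soft projection, from Carmon et al. (2020);
- withholding the next link of a chain from some samples, from Arjevani et al. (2023);
- recording a sample in the iterate through many nearly orthogonal directions, used against specific learning rules by Feldman (2016) and Schliserman et al. (2024);
- hiding a message by rejection sampling, from steganography (Hopper et al., 2002).

## 2 Preliminaries

The clients $[n]$ are split into a Byzantine set $\mathcal B$, with $|\mathcal B|\le\delta n$ and $\delta<1/2$, and an honest set $\mathcal G$. The goal is to find $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\varepsilon$, where
$$f(x)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i(x).$$

**Notation.** Norms are Euclidean unless marked, and $a_+=\max\{a,0\}$ acts coordinate-wise. The symbols $O$ and $\Omega$ hide absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume $T=L\Delta/\varepsilon^2\ge1$.

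**Methods.** A method makes $N$ *contacts* and then outputs a point. In a contact it picks a client and makes up to $Q$ adaptive queries to it. An honest client $i$ answers the query $x$ with $(f_i(x),\nabla f_i(x))$. The sequence of contacted clients is the *schedule*. A round with $C$ clients counts as $C$ contacts. Since the server sees exact answers, it can simulate local steps, momentum and compression.

The method has a public seed, known to the Byzantine clients from the start, and it may also have private coins. Both are drawn independently of $\mathcal B$ and of the honest losses.

**Definition 2.1 (Predictable sampling).** A method is *predictable* if (a) its schedule is a function of the public seed alone, or (b) it has no private coins.

In case (b), the choice of clients may depend arbitrarily on past answers.

**Assumptions.** We use the following conditions. They imply the smoothness and heterogeneity assumptions of Malinovsky et al. (2023), so the lower bound also holds under those.

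**Assumption 2.2 (Smoothness).** Every honest $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.3 (Heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i\in\mathcal G$ and all $x$.

## 3 New Construction: Losses That Read the Schedule**Special case: losses that know the schedule.** Cut the schedule into windows of $\lfloor n/4\rfloor$ contacts. Take a chain of hidden directions that must be discovered in order, and *mute* link $h$ for the clients in window $h$. The other clients keep the gradient of $f$ large, yet the method learns at most one link per window. This gives $\Omega(nT)$ contacts, but it makes the honest losses depend on the schedule.

**New ingredients: tickets and tokens.** We remove this dependence in three steps.

1. *Clients hand out tickets.* A ticket is a gradient direction, equal to a common center plus a personal signature. Signatures come in many editions. Each nonzero edition is labeled with a schedule, and its presence in the iterate mutes the chain according to that label. Honest clients use edition $0$. The attackers use an edition labeled with the actual schedule.
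2. *The chain opens only on tickets from many clients.* Following a ticket earns a token from its owner. Once the iterate holds tokens from a set $U$, a new block of coordinates becomes active, in which only clients outside $U$ have tickets. The method therefore cannot rely on a small trusted committee.
3. *Signatures cannot be removed.* Wherever a method can query, the answers depend on whole tickets and never on a center or signature separately.

**Parameters.** Fix integers $k,N$, and set
$$m=\min\{n,N\},\quad H=\Big\lceil \frac N{\lfloor n/4\rfloor}\Big\rceil,\quad \eta=\frac1{100km},\quad \Gamma=C_1k,\quad R=C_2k\sqrt m,$$
where $C_1,C_2$ are large absolute constants. Let $\psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right, and let $\bar\psi=1-\psi$. Define
$$\beta(x)=\int_x^\infty\bar\psi(|s|-20)\,ds,\qquad \phi(x)=-400\int_0^x\psi(|s|-1)\,\bar\psi(s-23)\,ds,$$
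$$\Phi(r)=\tfrac14\int_0^r\min\{s,(4-s)_+\}\,ds,\qquad \Phi_0(r)=\tfrac14\int_0^r\min\{s,2\}\,ds,\qquad S(x)=\int_0^x\bar\psi(s/k-1)\,ds.$$
For $\mu\in\{1,2\}$, define the smoothed maximum
$$M_\mu(a)=\max\Big\{\langle p,a\rangle-2\eta\|p\|_1-\tfrac\mu2\|p\|^2:\ p\ge0,\ \|p\|_1\le1\Big\}.\tag{1}$$

**Coordinates.** The editions are $j=0,\dots,10n^N$. Each $j\ge1$ has an independent uniform label $\pi_j\in[n]^N$. Write $W_h(\pi)$ for the set of clients in window $h$ of a schedule $\pi$.

A *ticket* is a triple $v=(U,l,j)$ with block $U\subsetneq[n]$, owner $l\notin U$ and edition $j$. Each block has a center coordinate $u_U$. Each ticket has a signature coordinate $w_v$ and a token coordinate $t_v$. Put $z=(u,w,t)$, and let $w_U,t_U$ be the restrictions to block $U$. The chain has coordinates $y_1,\dots,y_H$.

**Counting tokens.** Let
$$r_l^2=\sum_{v\text{ owned by }l}(t_v-\eta)_+^2,\qquad r_0^2=\sum_v(-t_v-\eta)_+^2,\qquad \nu=\sum_{l=1}^n\Phi(r_l),$$
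$$D_U=r_0^2+\sum_{l\in[n]\setminus U}r_l^2+\sum_{l\in U}(4-r_l)_+^2,\qquad\lambda_U=\bar\psi(D_U-1).$$
Thus $\nu$ counts the clients whose tokens are held, and $\lambda_U$ activates block $U$. If $D_U<4$, then $U=\{l\in[n]:r_l\ge2\}$. Hence the functions $\lambda_U$ have disjoint closed supports.

**Turning tickets into tokens.** For a sign $s=\pm1$, put $a_U^s=sw_U+t_U/\sqrt m$ and
$$\omega_U^s=\psi\big(su_U+M_1(sw_U)-15\big),\quad E_U^s=\sqrt m\big(M_1(a_U^s)-M_1(sw_U)\big),\quad \kappa_U^s=M_1(a_U^s)-M_2(a_U^s).$$
The factor $\omega$ detects a long move along tickets, and $E$ rewards their tokens. The quantity $\kappa$ is small when the move mixes many tickets. Set
$$g_i^j(z)=\Gamma\big(\Phi_0(r_0)-S(\nu)\big)+\sum_U\lambda_U\Big[\mathbf 1_{i\notin U}\,\beta\big(u_U+w_{(U,i,j)}\big)-\sqrt k\sum_s\omega_U^sE_U^s\Big],\tag{2}$$
$$A(z)=\psi(\nu-k+1)+\sum_{U,s}\lambda_U\,\omega_U^s\,\bar\psi(k\kappa_U^s-1)\in[0,3].\tag{3}$$
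The gate $A$ opens when many tokens are held or many tickets are mixed.

**The chain.** Let
$$Z_j=\sum_{v\text{ of edition }j}\big[(|w_v|-\eta)_+^2+(|t_v|-\eta)_+^2\big],\qquad \chi_{h,i}=\bar\psi\Big(k^2m\sum_{j\ge1:\ i\in W_h(\pi_j)}Z_j\Big),$$
$$b_h(y)=\beta(y_h)\,\bar\psi\Big(\sum_{h'<h}(23-y_{h'})_+^2\Big).$$
On the support of $b_h$ we have $y_h\le21$ and $y_{h'}\ge22$ for $h'<h$, so these supports are disjoint. As a function of $\xi=(Rz,y)\in\mathbb R^D$, define
$$F_i^j(\xi)=R\,g_i^j(z)+\sum_h\phi(y_h)+A(z)\sum_h\chi_{h,i}(z)\,b_h(y).\tag{4}$$

**Embedding.** Let $V\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,I/d)$ columns, denoted $\mathbf u_U,\mathbf w_v,\mathbf t_v,\mathbf y_h$. The losses are
$$f_i^j(x)=F_i^j\big(V^\top\rho(x)\big)+\frac G{R_1}\|x\|^2,\qquad\rho(x)=\frac x{\sqrt{1+\|x\|^2/R_2^2}}.\tag{5}$$
Here $G\ge1$ bounds the Lipschitz constants of all $F_i^j$, and $R_1,R_2,d$ are chosen in Appendix B. Honest client $i$ has the loss $f_i^0$.

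## 4 Complexity Results

Our main result is the following lower bound.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\zeta\ge C_0\varepsilon$ and $N\ge1$, and suppose that*
$$k:=\Big\lceil\frac{200}\delta\log(10TQ)\Big\rceil\le\frac n8,\qquad k^3\sqrt{\min\{n,N\}}+\frac Nn\le c_0T.\tag{6}$$
*Then for some $d=(nTQ)^{O(1)}$ and every predictable method with $N$ contacts, there are a Byzantine set of size at most $\delta n$, honest losses satisfying Assumptions 2.2 and 2.3, and an attack, such that with probability at least $0.9$ the output and all query points satisfy $\|\nabla f(x)\|>\varepsilon$.*

*The Byzantine set and the honest losses do not depend on the seed. Each attacker chooses one $L$-smooth loss after seeing the public seed, and then answers truthfully for that loss.*

In other words, when $k\le n/8$, the number of contacts must be
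$$\Omega(nT)\quad\text{if }T\ge2k^3\sqrt n/c_0,\qquad\qquad\Omega(T^2/k^6)\quad\text{otherwise}.$$
For constant $\delta$ and $Q$, the parameter $k$ is logarithmic in $T$. The first bound applies, for example, with $T=n^4$ and only $\Theta(\log n)$ Byzantine clients. The second shows that an arbitrarily large population does not restore the $O(T)$ rate. Local work enters only through $\log Q$.

To isolate the cause of the slowdown, we record the standard upper bounds.

**Proposition 4.2.** *Let Assumptions 2.2 and 2.3 hold, with $\varepsilon\le\zeta$ and $\delta\le\varepsilon/(3000\zeta)$.*

*(i) Clipped SGD with one uniformly sampled client per step succeeds with probability at least $0.9$ after $O(T\zeta^2/\varepsilon^2)$ contacts, provided that its coins are private or $\mathcal B=\varnothing$.*

*(ii) A deterministic method with full participation succeeds after $O(nT)$ contacts.*

Taking $\zeta=C_0\varepsilon$ gives the table in Section 1. Neither Byzantine clients nor predictability alone raises the cost above $O(T)$. Together they raise it to $\Theta(nT)$.

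This does not contradict the guarantees cited in Section 1, which assume fresh samples. It shows that no redesign of those methods can preserve the benefit of sampling once their sampling seed is public.

## 5 Conclusion and Future Work

In smooth non-convex learning, unpredictable sampling is necessary for Byzantine robustness to coexist with the savings of partial participation. The result is a worst-case statement: the losses are engineered, and the attackers are computationally unbounded.

Several questions remain. For $n\gg T^2$ we have no matching upper bound. We also do not know whether the effect occurs for convex losses, or how it scales when only the next few cohorts are predictable.

## A Useful Facts

**Fact A.1 (Functions of a distance).** Let $r$ be the distance to a closed convex set $K$. If $\Theta'$ is $\ell$-Lipschitz and $\Theta'(0)=0$, then $\Theta(r)$ is $\ell$-smooth, and its gradient has norm $|\Theta'(r)|$.

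Indeed, the gradient is $\Theta'(\|q\|)q/\|q\|$ with $q=z-\Pi_Kz$. The map $z\mapsto q$ is $1$-Lipschitz, and the radial map has Jacobian eigenvalues $\Theta''(r)$ and $\Theta'(r)/r$.

**Fact A.2 (Smoothed maximum).** The maximizer $p^\mu(a)=\nabla M_\mu(a)$ in (1) is the projection of $(a-2\eta\mathbf 1)/\mu$ onto the feasible set. Consequently:

- $p^\mu_v=(a_v-2\eta-\vartheta)_+/\mu$ for some $\vartheta\ge0$, and $\|p^\mu\|_1=1$ whenever $\sum_v(a_v-2\eta)_+\ge\mu$.
- $M_\mu$ is $1$-smooth, and it is $1$-Lipschitz for $\|\cdot\|_\infty$.
- $\max\{0,\max_va_v-1\}\le M_1(a)\le\max_v(a_v)_+$.

Substituting each maximizer into the other problem gives
$$\tfrac12\|p^2(a)\|^2\le M_1(a)-M_2(a)\le\tfrac12\|p^1(a)\|^2.\tag{7}$$

**Fact A.3 (Lower tail).** Let $\mathcal B$ contain each client independently with probability $\delta/2$. For a fixed nonzero $q\ge0$,
$$\Pr\Big[\sum_{l\in\mathcal B}q_l\le\tfrac\delta4\|q\|_1\Big]\le\exp\Big(-\frac{\delta\|q\|_1^2}{16\|q\|^2}\Big).$$
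This is the Chernoff bound with parameter $\|q\|_1/(2\|q\|^2)$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Fact A.4 (Soft projection; Carmon et al., 2020; Arjevani et al., 2023).** We have $\|\rho(x)\|\le R_2$. The Jacobian of $\rho$ has norm at most $1$, is $3/R_2$-Lipschitz, and equals $I$ at the origin.

## B Analysis of the Lower Bound

We treat the output as the query of one extra contact, with client $1$. This at most doubles $N$, and $N$ now denotes the new total. For small $c_0$, condition (6) gives $N\le T^3$.

Let $\mathcal B$ be random as in Fact A.3. The set $\mathcal B$, the matrix $V$, the labels and the method's coins are independent. Note that $\log D=O(n+N\log n)$.

### B.1 Technical Lemmas

**Lemma B.1 (Regularity).** *Each $F_i^j$ is $O(1)$-smooth and $G$-Lipschitz with $G=(nT)^{O(1)}$, and*
$$F_i^j(0)-\inf F_i^j=O(k^3\sqrt m+N/n).$$
*All differences $F_i^j-F_{i'}^{j'}$ are $O(1)$-Lipschitz. If $C_2$ is large, the gradient of the last term of (4) with respect to $Rz$ has norm at most $0.1$.*

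*Proof.* Call a function *$a$-tame* if it is bounded by $O(1)$, $O(a)$-Lipschitz and $O(a^2)$-smooth. Tameness is preserved by products of boundedly many factors and by sums with disjoint closed supports.

The $r_l$ are distances to convex sets in disjoint groups of coordinates. By Fact A.1, $\nu$ is $O(1)$-smooth. Since $(\Phi')^2\le\Phi/2$, we also have $\|\nabla\nu\|^2\le\nu/2$. The function $S$ is constant beyond $2k$ and has $|S''|=O(1/k)$. Hence $\Phi_0(r_0)-S(\nu)$ is $O(1)$-smooth, $O(\sqrt k)$-Lipschitz and at least $-2k$.

On $\{D_U<4\}$ we have
$$D_U=8\Big[\Phi_0(r_0)+\sum_{l\notin U}\Phi(r_l)+\sum_{l\in U}\big(1-\Phi(r_l)\big)\Big],\qquad\|\nabla D_U\|=2\sqrt{D_U}.$$
Thus $\lambda_U$ is $1$-tame. By Facts A.1 and A.2, so are $\omega_U^s$, $\beta(u_U+w_v)$ and $b_h$, while $A$ is $k$-tame and $\chi_{h,i}$ is $k\sqrt m$-tame.

The function $E_U^s$ is $O(\sqrt m)$-Lipschitz and $O(\sqrt m)$-smooth, with
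$$|E_U^s|\le\|t_U\|_\infty\le\eta+\sqrt{D_U},\qquad\nabla_{t_U}E_U^s=p^1(a_U^s).\tag{8}$$
Therefore $g_i^j$ is $O(\Gamma+\sqrt{km})$-smooth and $O(\Gamma\sqrt k+\sqrt{km})$-Lipschitz, and $g_i^j(0)-\inf g_i^j=O(\Gamma k)$. Its dependence on $(i,j)$ is confined to a $1$-tame term.

Now pass to the variable $Rz$. The term $Rg_i^j$ keeps the Lipschitz constants of $g_i^j$, becomes $O(1)$-smooth, and has gap $O(R\Gamma k)=O(k^3\sqrt m)$. The last term of (4) becomes $1$-tame, with $Rz$-gradient $O(1/C_2)$. Finally, $\sum_h\phi(y_h)$ is $O(1)$-smooth and $O(\sqrt H)$-Lipschitz, and it has gap $O(H)=O(1+N/n)$. ∎

Let $\bar F$ and $\bar f$ be the averages of $F_i^0$ and $f_i^0$ over $\mathcal G$. A *witness* at $\xi$ is a unit vector $e\ge0$ with at most $NQ$ nonzero entries, such that $\langle\nabla\bar F(\xi),e\rangle\le-1/3$ and $\xi\le23R$ on the support of $e$.

**Lemma B.2 (Embedding).** *One can choose $R_1,R_2$ polynomial in $nTQ$ so that, for all $d$ above a polynomial threshold, the following holds with probability at least $0.99$ over $V$.*

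*(a) Each $f_i^j$ is $O(1)$-smooth and has gap $O(k^3\sqrt m+N/n)$. All differences $f_i^j-f_{i'}^{j'}$ are $O(1)$-Lipschitz.*

*(b) If there is a witness at $V^\top\rho(x)$, then $\|\nabla\bar f(x)\|\ge1/8$.*

*Proof.* We choose $R_1$, $R_2$, $1/\theta$ and $d$, in this order, as sufficiently large polynomials. By Bernstein's inequality and a union bound, all entries of $V^\top V-I$ have magnitude at most $\theta$ with probability at least $0.99$. On this event, any $q\le1/\theta$ columns form a matrix of squared norm at most $1+q\theta\le2$.

Let $K=\lceil3R_2^2/\eta^2\rceil$. Fewer than $K$ coordinates of $\xi=V^\top\rho(x)$ have magnitude at least $\eta$, since otherwise $K\eta^2\le2R_2^2$.

Near $\xi$, at most one block is active. Apart from the $\beta$-term of that block, $F_i^j$ does not depend on any ticket with $|w_v|,|t_v|<\eta$. So locally $F_i^j$ depends on at most $K'=2K+H+2$ coordinates.

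Take $1/\theta\ge2K'+NQ$. Composition with $V^\top$ then increases local Lipschitz constants by at most $\sqrt2$, and local smoothness constants by at most $2$. Part (a) follows from Lemma B.1 and Fact A.4 when $R_1,R_2\ge G$.

For (b), if $\|x\|\ge R_1$ then $\|\nabla\bar f(x)\|\ge2G-\sqrt2G>1/8$. Otherwise, the Jacobian of $\rho$ is within $3R_1/R_2$ of $I$, and $\|x-\rho(x)\|\le3R_1^2/R_2$. Also $\|\nabla\bar F\|_1\le G\sqrt{K'}$ and $\|e\|_1\le\sqrt{NQ}$. Hence
$$\langle\nabla\bar f(x),Ve\rangle\le-\frac13+\theta G\sqrt{K'NQ}+\frac{6GR_1}{R_2}+\frac{2G}{R_1}\Big(23R\sqrt{NQ}+\frac{6R_1^2}{R_2}\Big)\le-\frac14.$$
The claim follows because $\|Ve\|\le\sqrt2$. ∎

Next we describe the points that a method can reach. Let $\mathcal S$ be a set of at most $NQ$ *revealed* tickets, whose part $\mathcal S_U$ in each block has size at most $m$. A point $(z,y)$ is *$(\mathcal S,h)$-generic* if
$$|w_v|,|t_v|<\eta\ \ (v\notin\mathcal S),\qquad|y_{h'}|<\eta\ \ (h'\ge h),\qquad\Big|u_U-\sum_{v\in\mathcal S_U}w_v\Big|<1\ \ (\text{all }U).\tag{9}$$
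This is an open condition.

In block $U$, let $\tilde M_\mu$ be the maximum (1) restricted to $p$ supported on $\mathcal S_U$ with $\|p\|_1=1$. Define the *reduced* functions $\tilde g_i^j$ and $\tilde A$ from (2) and (3) by these changes:

- set $t_v=0$ for $v\notin\mathcal S$;
- replace $M_\mu$ by $\tilde M_\mu$, dropping the terms containing $\omega_U^s$ if $\mathcal S_U=\varnothing$;
- drop each $\beta$-term whose ticket is not in $\mathcal S$.

Since $\tilde M_\mu(a+x\mathbf 1)=\tilde M_\mu(a)+x$, the reduced functions depend only on the numbers $u_U+w_v$ and $t_v$ for $v\in\mathcal S$.

**Lemma B.3 (Only whole tickets are visible).** *At an $(\mathcal S,h)$-generic point, $A=\tilde A$. Moreover, $g_i^j-\tilde g_i^j$ is the sum of the dropped $\beta$-terms. If $\lambda_U\omega_U^s>0$, then $p^\mu(a_U^s)$ is also the maximizer for $\tilde M_\mu(a_U^s)$.*

*Proof.* By (9), unrevealed tickets affect neither the $r_l$ nor the maxima (1). Fix a block with $\lambda_U>0$, so that $D_U<2$, and fix a sign $s$.

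If $su_U+M_1(sw_U)\le15$, then $\omega_U^s$ and its reduced version both vanish, because $\tilde M_1\le M_1$.

Otherwise, put $P=\sum_{v\in\mathcal S_U}(sw_v)_+$. By (9), $su_U\le1+P$, and also $M_1(sw_U)\le P$. Thus $P>7$. Since $D_U<2$,
$$\frac1{\sqrt m}\sum_{v\in\mathcal S_U}|t_v|\le\frac{m\eta+\sqrt{2m}}{\sqrt m}\le2.$$
For both $a=sw_U$ and $a=a_U^s$, we get $\sum_v(a_v-2\eta)_+\ge7-2-2m\eta\ge2$. By Fact A.2, the maximizers have $\ell_1$-norm $1$. They are supported on $\mathcal S_U$, so $M_\mu(a)=\tilde M_\mu(a)$ for $\mu=1,2$. ∎

**Lemma B.4 (Generic points are not stationary).** *Suppose $|\mathcal G|\ge n/2$ and every ticket in $\mathcal S$ has edition $0$ or $j$. Then there is a witness at every $(\mathcal S,h)$-generic point with $h\le H$.*

*Proof.* **The gate is open: $A(z)\ge1$.** Let $\ell$ be the first index with $y_\ell<23$. It exists because $|y_H|<\eta$. We show that the coordinate vector of $y_\ell$ is a witness.

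If $|y_\ell|>2$, then $\phi'(y_\ell)=-400$. The last term of (4) contributes at most $3\cdot41\cdot3=369$ to the partial derivative.

If $|y_\ell|\le2$, then only $b_\ell$ is nonzero nearby, and $\partial F_i^0/\partial y_\ell\le-\chi_{\ell,i}$. By (9), $Z_{j'}=0$ for $j'\notin\{0,j\}$. So $\chi_{\ell,i}=1$ for all but at most $n/4$ clients, and the honest average is at most $-1/2$.

**The gate is not open: $A(z)<1$.** Then $\nu<k$ and $S'(\nu)=1$. Put $U=\{l:r_l\ge2\}$. Since $\Phi(2)=1/2$, we have $|U|\le2k\le n/4$. No other block is active near $z$.

Let $\bar g$ be the honest average of $g_i^0$. By the last claim of Lemma B.1, it suffices to find an admissible direction along which $\bar g$ has derivative at most $-0.44$. Let $q=\nabla_t(\nu-\Phi_0(r_0))$. Then $q\ge0$ and $\|q\|\ge\frac14\min\{2,\sqrt{D_U}\}$.

*Case 1: $D_U\ge10^{-4}/k$.* Take $e=q/\|q\|$. It is supported on revealed tokens with $t_v\le5$. By (8), the second term of (2) has $t$-gradient $O(\sqrt k)$. The derivative is therefore at most $-C_1\sqrt k/400+O(\sqrt k)\le-1$ for large $C_1$.

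In the remaining cases $D_U<10^{-4}/k$. Then $\lambda_U=1$ near $z$, and (8) gives $\sqrt k\,|E_U^s|\le0.02$.

*Case 2: $\omega_U^s<1$ for both signs.* By Fact A.2, $|u_U|<16$, and $|u_U+w_v|<17$ for every ticket in the block. Hence each honest client outside $U$ contributes $\beta'=-1$ to the derivative in $u_U$. These clients form at least half of $\mathcal G$. Since $|\psi'|\le3/2$,
$$\partial\bar g/\partial u_U\le-\tfrac12+2\cdot\tfrac32\cdot0.02=-0.44.$$
Take $e$ to be the coordinate vector of $u_U$.

*Case 3: $\omega_U^s=1$ for some $s$.* Since $A<1$, we have $\kappa_U^s>1/k$. By (7), the vector $p=p^1(a_U^s)$ satisfies $\|p\|^2>2/k$. Take $e=p/\|p\|$ in the coordinates $t_U$. It is supported on revealed tokens with $|t_v|\le1$. Near $z$, every term of (2) is nonincreasing in these coordinates. By (8), the term with sign $s$ contributes $-\sqrt k\|p\|<-1$. ∎

**The ideal run.** For each $j\ge1$, we define a simulation of the method that does not use the labels. Let $j(i)=j$ for $i\in\mathcal B$, and $j(i)=0$ otherwise. Start with $\mathcal S=\varnothing$. When client $i$ is queried at $x$ during window $h$, put $(Rz,y)=V^\top\rho(x)$ and proceed as follows.

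1. Compute $U=\{l:r_l\ge2\}$ using only revealed tokens. If $i\notin U$, add $(U,i,j(i))$ to $\mathcal S$.
2. Return the value and gradient of (5), with $F_i^j$ replaced by
$$R\,\tilde g_i^{\,j(i)}(z)+\sum_{h'<h}\Big[\phi(y_{h'})+\tilde A(z)\,\mathbf 1_{i\notin W_{h'}}\,b_{h'}(y)\Big].\tag{10}$$

Here $W_{h'}$ is the set of clients contacted in the completed window $h'$. Each block receives at most one ticket per contacted client, so $|\mathcal S_U|\le m$.

The simulation uses only the *revealed vectors*: $\mathbf u_U+\mathbf w_v$ and $\mathbf t_v$ for $v\in\mathcal S$, and $\mathbf y_{h'}$ for $h'<h$.

**Lemma B.5 (An open gate carries a Byzantine mark).** *Fix $j\ge1$, and let $d$ be a sufficiently large polynomial. With probability at least $0.98$, every query of ideal run $j$ satisfies the following.*

*(a) It is $(\mathcal S,h)$-generic, both before and after the update of $\mathcal S$.*

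*(b) If $A(z)>0$, then $Z_j(z)\ge1/(k^2m)$.*

*Proof.* (a) Condition on $\mathcal B$ and the method's coins. Fix a query number and a possible value of $\mathcal S$. The event that this is the current revealed set is determined by its revealed vectors. On that event, so is the query.

Each quantity in (9) is an inner product of $\rho(x)$ or $\rho(x)/R$ with an unrevealed column, or with
$$\mathbf u_U-\sum_{v\in\mathcal S_U}\mathbf w_v.$$
This last vector is uncorrelated with $\mathbf u_U+\mathbf w_v$ for every $v\in\mathcal S_U$. So all these Gaussian vectors are independent of the revealed ones.

Each inner product is therefore conditionally a centered Gaussian with variance at most $(m+1)R_2^2/d$. A union bound over at most $2NQD$ quantities gives failure probability at most $0.01$ for polynomial $d$.

(b) Identify a revealed ticket by its block and owner. The family
$$\big(\mathbf u_U,\ \mathbf w_{(U,l,j(l))},\ \mathbf t_{(U,l,j(l))},\ \mathbf y_h\big)$$
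has the same law for every $\mathcal B$. Hence the ideal run, including its revealed vectors, is independent of $\mathcal B$.

At a query with $\tilde A>0$, define weights $q\in\mathbb R^n$ from the reduced functions.

- If $\nu>k-1$, put $q_l=\Phi(r_l)\in[0,1]$. Then $\|q\|_1^2/\|q\|^2>k-1$.
- Otherwise, some $U,s$ have $\lambda_U\omega_U^s>0$ and $\kappa_U^s<2/k$. Let $q$ be the maximizer for $\tilde M_2(a_U^s)$, indexed by owners. Inequality (7) also holds for $\tilde M$, so $\|q\|_1=1$ and $\|q\|^2<4/k$.

In both cases $q$ is independent of $\mathcal B$. By Fact A.3, we have $\sum_{l\in\mathcal B}q_l\ge\delta\|q\|_1/4$ at all such queries, except with probability at most $NQe^{-\delta k/64}\le0.01$.

Suppose this event and (a) hold. Then $A=\tilde A$ by Lemma B.3. Every revealed ticket with a Byzantine owner has edition $j$. In the first case, $\Phi(r)\le r^2/8$ gives
$$Z_j\ge\sum_{l\in\mathcal B}r_l^2\ge2\delta(k-1)\ge1.$$
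In the second case, Lemma B.3 and Fact A.2 give $2q_l\le(|w_v|-\eta)_++(|t_v|-\eta)_+$, where $v$ is the ticket of $l$ in $\mathcal S_U$. Sum over Byzantine owners and apply Cauchy–Schwarz to at most $2m$ terms. This yields
$$Z_j\ge\frac{\delta^2}{8m}\ge\frac1{k^2m}.\qquad∎$$

### B.2 Main Result

*Proof of Theorem 4.1.* **Choosing the edition.** Let $\Sigma_j\in[n]^N$ be the schedule of ideal run $j$, and let
$$J=\min\{j\ge1:\pi_j=\Sigma_j\}.$$
The attackers can compute $J$. Under Definition 2.1(a), every $\Sigma_j$ equals the public schedule. Under Definition 2.1(b), they can simulate each ideal run. Byzantine client $i$ uses the loss $f_i^J$, or $f_i^0$ if $J$ does not exist.

The ideal runs do not use the labels. Conditionally on $V$, $\mathcal B$ and all the method's coins, the events $\{\pi_j=\Sigma_j\}$ are thus independent, each with probability $n^{-N}$. So $J$ exists with probability at least $1-e^{-10}$, and it is independent of $V$, $\mathcal B$ and the coins. In particular, the probability that $J$ exists and Lemma B.5 fails for run $J$ is at most $0.02$.

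Also $\Pr[|\mathcal B|>\delta n]\le e^{-\delta n/6}\le0.01$. With probability at least $0.95$, therefore, $J$ exists, $|\mathcal B|\le\delta n$, the conclusions of Lemma B.2 hold, and those of Lemma B.5 hold for run $J$. We work on this event.

**The real run equals ideal run $J$.** We use induction over the queries. Consider a query to client $i$ in window $h$, and compare (4) with (10).

By genericity before the update, step 1 identifies the only block that can be active near the query. The ticket of $i$ in that block, if it has one, is then revealed. Lemma B.3 gives $g_i^{j(i)}=\tilde g_i^{\,j(i)}$ and $A=\tilde A$ in a neighborhood of the query. In such a neighborhood, $\phi(y_{h'})=0$ for $h'\ge h$, and $b_{h'}=0$ for $h'>h$.

It remains to consider $A\chi_{h',i}$ for $h'\le h$. Since $\pi_J=\Sigma_J$, the sets $W_{h'}(\pi_J)$ are the windows of the ideal run.

- If $i\notin W_{h'}(\pi_J)$, then $\chi_{h',i}$ involves only unrevealed tickets. It equals $1$ near the query.
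- If $i\in W_{h'}(\pi_J)$, then either $A=0$, or $\chi_{h',i}=0$ by Lemma B.5(b). The nonnegative differentiable function $A\chi_{h',i}$ vanishes at the query, and hence so does its gradient.

The second alternative always holds for $h'=h$. Thus the real and ideal answers agree in both value and gradient, which completes the induction.

**Conclusion.** Every query, including the output, is generic. Lemmas B.4 and B.2 give $\|\nabla\bar f\|\ge1/8$ at all of them.

By averaging, we can fix $\mathcal B$, $V$ and the labels so that $|\mathcal B|\le\delta n$, Lemma B.2(a) holds, and this conclusion has probability at least $0.95$ over the method's coins.

Let $\ell_0$ bound the constants in Lemma B.2(a). Apply the argument to the rescaled losses
$$x\mapsto\frac{100\,\ell_0\varepsilon^2}L\,f_i^j\Big(\frac{Lx}{10\,\ell_0\varepsilon}\Big).$$
They are $L$-smooth and have heterogeneity at most $10\ell_0\varepsilon=:C_0\varepsilon$. At every query, the honest average has gradient norm at least $10\varepsilon/8>\varepsilon$. The gap is at most
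$$\frac{100\,\ell_0^2\varepsilon^2}L\Big(k^3\sqrt m+\frac Nn\Big),$$
which is at most $\Delta$ by (6) when $c_0$ is small. ∎

## C Analysis of the Upper Bounds

*Proof of Proposition 4.2.* (i) Put $r=\varepsilon/100$ and $\gamma=r^2/(9L\zeta^2)$. Update $x^+=x-\gamma g$, where $g$ is the sampled client's reported gradient clipped to norm $3\zeta$. Under either hypothesis, this client is uniform given $x$. Write $a=\|\nabla f(x)\|$.

If $a\le2\zeta$, honest gradients are not clipped. If $a>2\zeta$, each clipped honest gradient has norm at least $\zeta$ and makes an angle of at most $\pi/6$ with $\nabla f(x)$. In both cases, using $a\min\{a,\zeta\}\ge r(a-r)$ and $\delta\le r/(30\zeta)$,
$$\mathbb E\langle\nabla f(x),g\rangle\ge\tfrac34a\min\{a,\zeta\}-3\delta\zeta a\ge\tfrac12ra-r^2.$$
Smoothness gives $\mathbb Ef(x^+)\le f(x)-\frac{\gamma r}2(a-3r)$. After $\lceil2\Delta/(\gamma r^2)\rceil$ steps, a uniformly chosen iterate has expected gradient norm at most $4r$. Markov's inequality finishes the proof.

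(ii) In each round, query every client. Average any set of at least $(1-\delta)n$ reported gradients with diameter at most $2\zeta$. The honest gradients form such a set.

The chosen set meets $\mathcal G$, so their union has diameter at most $4\zeta$. The uniform distributions on the two sets are within total variation distance $2\delta$. Hence the average $g$ satisfies $\|g-\nabla f(x)\|\le8\delta\zeta\le\varepsilon/4$.

If $\|g\|\le3\varepsilon/4$, output $x$. Otherwise, the step $x-g/L$ decreases $f$ by at least
$$\frac{\|\nabla f(x)\|^2-\|g-\nabla f(x)\|^2}{2L}\ge\frac{3\varepsilon^2}{32L}.$$
The method therefore stops within $O(T)$ rounds. ∎
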